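\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}

\title{Phase Resetting Slope and Spike Variability Set Sharp Limits on Stochastic Synchrony in Phase Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uncoupled neurons that receive the same noisy input synchronize at a rate given by a Lyapunov exponent $\lambda$. Its dependence on the phase-resetting curve (PRC) has been studied mainly through weak-noise expansions. We find sharp upper and lower limits that hold at every noise strength, for one-dimensional phase models whose PRC is smooth and vanishes at the spike. For an oscillator of unit period driven by white noise, if the weak-noise formula predicts the rate $8(x-\tanh x)$, then the true rate is less than $2\sinh 2x-4x$. Every smaller positive rate occurs, for Type~I and Type~II curves alike. This solves the optimization problem of Abouzeid and Ermentrout when the slope of the PRC is constrained and its curvature is not. Nearly optimal curves contain a narrow step of explicit shape, and at strong noise they outperform the sinusoid by an exponentially large factor. In the other direction, a spiking phase neuron driven by white noise, whether oscillatory or excitable, satisfies $|\lambda|>(\pi^2/2)J\,\CV^2$, where $J$ is its firing rate and $\CV$ is the coefficient of variation of its interspike intervals. The constant is optimal, and there is a sharp bound for each higher cumulant. For oscillators driven by order-preserving Poisson pulses we prove $|\lambda|\ge 2J\,\CV^2$, and we recover the constant $\pi^2/2$ as $\CV\to0$.
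\end{abstract}

\maketitle

\section*{Introduction}

A cortical neuron that is given the same fluctuating current on repeated trials fires at nearly the same times \cite{mainen}. By the same mechanism, cells that share a fluctuating input can fire together without being connected \cite{galan2006}. The speed of this stochastic synchrony is measured by the Lyapunov exponent $\lambda$, which governs the decay of a small phase difference between identical cells.

An oscillator feels its input through its phase-resetting curve (PRC), written $\Delta$. For unit period and weak white noise of amplitude $\sigma$, one has $\lambda\approx-\En$ \cite{teramae,goldobinpikovsky}, where
\begin{equation}
\En:=\frac{\sigma^2}{2}\int_0^1\Delta'(\theta)^2\,d\theta .
\label{eq:energy}
\end{equation}
Comparisons of particular curves indicated that Type~II PRCs, which change sign, synchronize better than the non-negative Type~I PRCs \cite{galan2007,marella}. Abouzeid and Ermentrout \cite{AE} then asked which curve is the best of all. They sought to minimize $\lambda$ subject to
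\begin{equation}
\int_0^1 \left[a\Delta^2+b(\Delta')^2+c(\Delta'')^2\right]d\theta=1,
\label{eq:constraint}
\end{equation}
and a small-$\sigma$ expansion of the Euler-Lagrange equations led them to a deformed sinusoid. Hata et al.\ \cite{hata} took up the same question for Poisson pulses.

Two other lines of work are close to ours. First, without any assumption of weak noise, $-\lambda$ can be written as a relative entropy or a Fisher information \cite{lejan,baxendale,bbps}, and it is known to be positive for broad classes of phase oscillators \cite{sato}. These results do not say how large it can be under (\ref{eq:constraint}). Second, Goldobin \cite{goldobin} found that at weak noise the ratio of $\lambda$ to the phase diffusion constant is unchanged by the noise amplitude and by linear feedback. He called this an uncertainty principle: reliability and regularity compete. We know of no earlier sharp form of either the optimum or this trade-off beyond weak noise.

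Here we prove both, for phase models with a smooth PRC that vanishes at the spike. Define an increasing function $\Phi$ on $[0,\infty)$ by
\begin{equation}
\Phi\big(8(x-\tanh x)\big)=2\sinh 2x-4x,\qquad x\ge0 .
\label{eq:Phi}
\end{equation}
Let $J$ be the firing rate and $\CV$ the coefficient of variation of the interspike interval. We show that an oscillator of unit period, driven by white noise of any amplitude, obeys
\begin{equation}
\frac{\pi^2}{2}\,J\,\CV^2\;<\;|\lambda|\;<\;\Phi(\En).
\label{eq:main}
\end{equation}
The upper limit is the exact supremum for every value of $\En$, and it grows like $e^{2+\En/4}$, whereas a sinusoid never exceeds $2\En$. Curves of either type approach it, and they can do so only by forming a step of one particular shape. The lower limit has the best possible constant. It involves only the spike train of a single cell, and it also holds for excitable cells that would be silent without noise.

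Section~\ref{sec:model} specifies the model, and Sections~\ref{sec:density} and \ref{sec:lyapunov} give exact formulas for the phase distribution and the exponent. We prove the upper limit in Section~\ref{sec:upper}. In Section~\ref{sec:shape} we show that it is sharp and identify the nearly optimal curves, and in Section~\ref{sec:parameters} we apply this to the constraint (\ref{eq:constraint}). Section~\ref{sec:isi} proves the lower limit and its analogues for higher cumulants. Section~\ref{sec:poisson} treats Poisson pulses.

\section{\label{sec:model}Phase Model}

We consider the Stratonovich equation
\begin{equation}
d\theta=f(\theta)\,dt+\sigma\Delta(\theta)\circ dW,\qquad \sigma>0 .
\label{eq:sde}
\end{equation}
In Sections~\ref{sec:model}--\ref{sec:isi} we assume that
\begin{equation}
f,\Delta\in C^\infty\text{ have period }1,\qquad \Delta\not\equiv0,\qquad \Delta(0)=0,\qquad f>0\text{ wherever }\Delta=0 .
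\label{eq:assume}
\end{equation}
The \emph{oscillator} of Ref.~\cite{AE} is the case $f\equiv1$. A drift that changes sign describes an excitable cell, such as a theta neuron below threshold. We take Eq.~(\ref{eq:sde}) as given. Its derivation from a model of higher dimension is a separate matter \cite{yoshimura,tne}.

We call $\Delta$ Type~I if it is non-negative and Type~II if it takes both signs. A \emph{lobe} is a maximal subinterval of $(0,1)$ on which $\Delta\neq0$. It is convenient to absorb the noise amplitude by setting
\[
Z:=\sigma\Delta/\sqrt2 .
\]
Then $\En=\int_0^1(Z')^2d\theta$, and the generator of (\ref{eq:sde}) is $Lu=fu'+Z(Zu')'$.

The cell spikes when $\theta$ reaches an integer. There the noise vanishes and the drift is positive, so by the comparison theorem the phase never falls back below that integer. The interspike intervals are therefore independent copies of the passage time $T$ from $0$ to $1$. We write $\kappa_n$ for the cumulants of $T$, so that $J=1/\kappa_1$ and $\CV^2=J^2\kappa_2$.

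\section{\label{sec:density}Steady-State Phase Distribution}

The stationary Fokker-Planck equation is singular at the zeros of the PRC. Abouzeid and Ermentrout solved it between consecutive zeros with an integrating factor. We need a smooth version of that solution, together with an inverse for $L$. Let $\psi_s$ be the flow of the ordinary differential equation $d\theta/ds=Z(\theta)^2$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:exist}
(i) There is a smooth, positive, periodic function $p$ such that
\begin{equation}
fp-Z(Zp)'=1 .
\label{eq:p}
\end{equation}
When $f\equiv1$ it is given by
\begin{equation}
p=\int_0^\infty e^{-s}\sqrt{\psi_s'}\;ds,\qquad\text{where}\quad |\log\psi_s'|\le2\sqrt{\En s}.
\label{eq:pformula}
\end{equation}
(ii) Define $\varrho(\eta,\theta)=\big|\int_\eta^\theta (pZ^2)^{-1}\big|\in[0,\infty]$ and
\[
\V g(\theta)=\int_0^\theta\big(1-e^{-\varrho(\eta,\theta)}\big)\,g(\eta)p(\eta)\,d\eta .
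\]
Then $\V$ maps $C^k[0,1]$ into $C^{k+1}[0,1]$ for each $k\ge0$, and $L\V g=g$ for $g\in C^1[0,1]$.
\end{lemma}

Since $Z$ is Lipschitz, $\varrho(\eta,\theta)=\infty$ whenever $\eta<\theta$ and $[\eta,\theta]$ contains a zero of $Z$. In particular $\V g(1)=\int_0^1gp$. It\^o's formula for $\V1$ shows that the phase reaches $1$ in finite mean time from any point of $[0,1]$. The same formula for $\V g$, started at $0$, gives
\[
\E\int_0^Tg(\theta_t)\,dt=\int_0^1gp\,d\theta .
\]
By the renewal-reward theorem, time averages converge almost surely to averages against the density
\begin{equation}
P=Jp,\qquad \frac1J=\int_0^1p\,d\theta .
\label{eq:J}
\end{equation}

\section{\label{sec:lyapunov}Lyapunov Exponent}

The exponent is $\lambda=\lim_{t\to\infty} t^{-1}\log(\partial\theta_t/\partial\theta_0)$. The logarithm has It\^o differential $(f'+ZZ'')\,dt+\sqrt2Z'\,dW$, so $\lambda=\int_0^1(f'+ZZ'')P\,d\theta$. We introduce
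\[
Q:=Zp,\qquad \Lambda:=-\lambda/J .
\]
Thus $\Lambda$ is the contraction per spike. Integration by parts gives
\begin{equation}
\Lambda=\int_0^1(fp'+Z'Q')\,d\theta .
\label{eq:parts}
\end{equation}
Now substitute $f=(1+ZQ')/p$ from Eq.~(\ref{eq:p}). The term $p'/p$ integrates to zero, and the rest is $Q'(Zp'+Z'p)/p$. Hence
\begin{equation}
\Lambda=\int_0^1\frac{(Q')^2}{p}\,d\theta>0 .
\label{eq:fisher}
\end{equation}
This is the Fisher information identity mentioned in the Introduction \cite{lejan,baxendale,bbps}.

When $f\equiv1$, Eq.~(\ref{eq:parts}) reads $\Lambda=\int Z'Q'$. The Cauchy-Schwarz inequality and Eq.~(\ref{eq:fisher}) then yield
\begin{equation}
\Lambda\le\int_0^1(Z')^2p\,d\theta,\qquad\text{so that}\qquad|\lambda|\le\max\,(Z')^2 .
\label{eq:lip}
\end{equation}
For a single harmonic plus a constant, such as $\sin2\pi\theta$ or $1-\cos2\pi\theta$, this says $|\lambda|\le2\En$.

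\section{\label{sec:upper}Constrained Optimization}

In this section and the next two, $f\equiv1$. We first record the properties of $\Phi$. Differentiating Eq.~(\ref{eq:Phi}) gives
\[
\Phi'=\cosh^2x,\qquad \Phi''=\frac{\cosh^2x}{4\tanh x}.
\]
Since $\cosh^2x\ge1+\tanh^2x>2\tanh x$, we have
\begin{equation}
\Phi(0)=0,\qquad\Phi'(0)=1,\qquad \Phi''>\tfrac12,\qquad\Phi''>\tfrac14\Phi' .
\label{eq:convex}
\end{equation}
For small $\En$ one finds $\Phi(\En)=\En\,[1+\frac35(3\En/8)^{2/3}+\cdots]$, and for large $\En$ one finds $\Phi(\En)\sim e^{2+\En/4}$.

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:assume}) and $f\equiv1$. Then $|\lambda|<\Phi(\En)$ for every $\sigma>0$.
\end{theorem}

The proof treats the density, and not the PRC, as the unknown. A change of variable turns the bound on $\Lambda$ into a problem that can be solved by completing a square, as in Bogomolny's bound for solitons \cite{bogomolny}. This alone is not enough, because $|\lambda|=J\Lambda$ and noise raises $J$ above $1$. The second half of the proof shows that any gain in $J$ is outweighed by a loss in $\Lambda$.

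\begin{proof}
\emph{Change of variable.} Equation~(\ref{eq:p}) now reads $ZQ'=p-1$. Thus $p=1$ at the zeros of $Z$, and
\begin{equation}
QQ'=p(p-1).
\label{eq:QQ}
\end{equation}
Since $Q(0)=Q(1)=0$ and $Q\not\equiv0$, both $\{p>1\}$ and $\{p<1\}$ are nonempty. We write $\int_+$ and $\int_-$ for integrals over these two subsets of $(0,1)$.

On each lobe put $d\tau=d\theta/Z^2$, so that $\tau$ ranges over the real line. A dot will denote $d/d\tau$. Set
\[
w:=\log p,\qquad\beta:=1-1/p .
\]
Then $\dot Q/Q=ZQ'/p=\beta$, and therefore
\begin{equation}
ZZ'=\dot Z/Z=\beta-\dot w .
\label{eq:Zdot}
\end{equation}
It follows that $(Z')^2d\theta=(\beta-\dot w)^2d\tau$. The terms $\beta^2d\tau=(Q'/p)^2d\theta$ and $\dot w^2d\tau=(Zw')^2d\theta$ are integrable. The cross term $\beta\,dw$ is the differential of a function of $p$, so it integrates to zero over each of $\{p>1\}$ and $\{p<1\}$. The set $\{p=1\}$ contributes nothing to $\En$ or $\Lambda$, because $\beta=w'=0$ almost everywhere on it and $Z'=Q'=0$ almost everywhere on $\{Z=0\}$. Hence $\En=\En_++\En_-$ and $\Lambda=\Lambda_++\Lambda_-$, where
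\begin{equation}
\En_\pm=\int_\pm(\dot w^2+\beta^2)\,d\tau,\qquad\Lambda_\pm=\int_\pm p\beta^2\,d\tau .
\label{eq:split}
\end{equation}

\emph{Contraction per spike.} Let $M>1$ be the maximum of $p$, attained at $\theta_*\in(0,1)$. On $\{p>1\}$ define
\[
D:=\dot w+\operatorname{sgn}(\theta-\theta_*)\,\beta\sqrt{1-p/M}.
\]
The cross term in $D^2d\tau$ is again an exact differential on each side of $\theta_*$. As $p$ goes from $1$ to $M$ and back to $1$, we obtain
\begin{equation}
\int_+D^2d\tau=\En_+-\frac{\Lambda_+}{M}-G(M),\qquad G(M):=4\int_1^M\frac{q-1}{q^2}\sqrt{1-\frac qM}\;dq .
\label{eq:square}
\end{equation}
Write $M=\cosh^2m$ with $m>0$ and substitute $q=M/\cosh^2\zeta$. This gives
\[
G(M)=8\int_0^m\Big(\tanh^2\zeta-\frac{\sinh^2\zeta}{M}\Big)d\zeta=8(m-\tanh m)-\frac{2\sinh2m-4m}{M}.
\]
So the line $A\mapsto M(A-G(M))$ is the tangent to the convex function $\Phi$ at the point where $\Phi'=M$.

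We now define the \emph{deficit} $X$ and its complement $A$ by
\[
X:=\int_+D^2d\tau+\En_->0,\qquad A:=\En-X .
\]
By Eq.~(\ref{eq:square}), $A=\Lambda_+/M+G(M)>0$. Therefore
\begin{equation}
\Lambda_+=M\big(A-G(M)\big)\le\Phi(A),\qquad\Lambda_-\le\En_-\le X .
\label{eq:perspike}
\end{equation}

\emph{Firing rate.} We claim that
\begin{equation}
1\le J\le1+X/4 .
\label{eq:rate}
\end{equation}
Put $\bar T=1/J=\int p\,d\theta$. Equation~(\ref{eq:QQ}) gives $\int p^2d\theta=\bar T$, and so $1-\bar T=\int(p-1)^2d\theta>0$. This proves the first inequality. Next, integrating over all lobes,
\begin{align*}
\int\frac{Q^2}{p}\,\dot w\,d\tau&=\int_0^1Q^2\beta'\,d\theta=-2\int_0^1QQ'\beta\,d\theta=-2(1-\bar T),\\
\int\frac{Q^2}{p}\,\beta\,d\tau&=\int_0^1(p-1)\,d\theta=-(1-\bar T).
\end{align*}
Adding these, we find
\[
3(1-\bar T)=-\int\frac{Q^2}{p}\,(\dot w+\beta)\,d\tau .
\]
On $\{p>1\}$ we have $\dot w+\beta\ge D$, while $\int_-(\dot w+\beta)^2d\tau=\En_-$. The negative part of $\dot w+\beta$ therefore has squared norm at most $X$ in $L^2(d\tau)$. Since $(Q^2/p)^2d\tau=Q^2d\theta$, the Cauchy-Schwarz inequality gives
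\begin{equation}
9(1-\bar T)^2\le X\int_0^1Q^2\,d\theta .
\label{eq:nine}
\end{equation}

To bound $Q(\theta)$, let $S=[\theta,1]\cap\{p<1\}$. By Eq.~(\ref{eq:QQ}), $|Q|$ decreases only where $p<1$, and it ends at $Q(1)=0$. Hence
\[
Q(\theta)^2\le\Big(\int_S|Q'|\Big)^2\le\int_S\frac{(Q')^2}{p^2}\int_Sp^2\le X\int_Sp^2,
\qquad Q(\theta)^2\le2\int_Sp(1-p),
\]
where the integrals are with respect to phase. Divide the first bound by $X$ and add the second. As $p(2-p)\le\min(1,2p)$, the result is
\begin{equation}
Q(\theta)^2\le\frac{X}{1+X}\,\min(1-\theta,\,2\bar T).
\label{eq:Qbound}
\end{equation}

If $\bar T\le1/2$, this gives $\int Q^2d\theta\le2\bar T(1-\bar T)$, and Eq.~(\ref{eq:nine}) yields $J-1\le2X/9$. If $\bar T>1/2$, then $J<2$ and we may assume $X<4$. In that case $\int Q^2d\theta\le X/(2+2X)$, so
\[
1-\bar T\le\frac{X}{\sqrt{18(1+X)}}\le\frac{X}{4+X}.
\]
This is equivalent to $J\le1+X/4$, and Eq.~(\ref{eq:rate}) follows in both cases.

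\emph{Conclusion.} By Eq.~(\ref{eq:convex}), $\Phi(X)>X+X^2/4$, and
\[
\Phi(A+X)-\Phi(X)=\int_0^A\Phi'(s+X)\,ds\ge e^{X/4}\Phi(A).
\]
Both hold for all $X>0$ and $A\ge0$. Together with Eqs.~(\ref{eq:perspike}) and (\ref{eq:rate}) they give
\begin{equation}
|\lambda|=J\Lambda\le\Big(1+\frac X4\Big)\big(\Phi(A)+X\big)<\Phi(A+X)=\Phi(\En),
\label{eq:final}
\end{equation}
as required.
\end{proof}

\section{\label{sec:shape}Optimal Shape}

The proof suggests looking for a profile with no deficit. No periodic curve has this property, but there is one on the real line. Fix $\En=8(x-\tanh x)>0$, and for $-x<\zeta<x$ put
\begin{equation}
Z_*=\frac{(1+e^{2\zeta})^2}{4},\qquad p_*=\frac{\cosh^2x}{\cosh^2\zeta},\qquad y=\int_0^\zeta\frac{2Z_*^2}{1-1/p_*}\,d\zeta .
\label{eq:step}
\end{equation}
The variable $y$ plays the role of phase and ranges over $\mathbb{R}$. The function $Z_*(y)$ is a smooth, positive, increasing step whose two limiting values are in the ratio $e^{4x}$.

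With $d\tau=dy/Z_*^2$ and $w,\beta$ defined from $p_*$, we have $\dot\zeta=\beta/2$ and $\dot w=-\beta\tanh\zeta$. Thus $D=0$ with $M=\cosh^2x$. The bounded function $Q_*=Z_*p_*=Me^{2\zeta}$ satisfies $\dot Q_*=\beta Q_*$, that is, $Q_*-\dot Q_*=Z_*$. Consequently Eq.~(\ref{eq:Zdot}) holds, and
\begin{equation}
p_*(\tau)=\int_0^\infty e^{-s}\,\frac{Z_*(\tau+s)}{Z_*(\tau)}\,ds .
\label{eq:pstar}
\end{equation}
This is Eq.~(\ref{eq:pformula}) for $Z_*$, since $\psi_s'=(Z\circ\psi_s)^2/Z^2$ wherever $Z\ne0$. Finally,
\begin{equation}
\int(Z_*')^2dy=2\int_{-x}^x\beta\,(1+\tanh\zeta)^2d\zeta=\En,\qquad
\int p_*\beta^2d\tau=2\int_{-x}^x(p_*-1)\,d\zeta=\Phi(\En).
\label{eq:values}
\end{equation}

Both integrals are unchanged if the step is made lower by a factor $\epsilon$ and narrower by a factor $\epsilon^2$. This lets us place it inside a periodic curve.

\begin{theorem}\label{thm:sharp}
Assume (\ref{eq:assume}) and $f\equiv1$, and fix $\sigma>0$ and $\En>0$.

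(i) The values of $|\lambda|$ taken by PRCs with this value of $\En$ form exactly the interval $(0,\Phi(\En))$. The same is true for Type~I PRCs alone and for Type~II PRCs alone.

(ii) Let $Z_n$ be a sequence of curves with $\En_n\to\En$ and $|\lambda_n|\to\Phi(\En)$. Then $\max|Z_n|\to0$ and $J_n\to1$. If $\theta_n$ maximizes the density $P_n$ and $\epsilon_n=Z_n(\theta_n)$, then
\[
\epsilon_n^{-1}Z_n(\theta_n+\epsilon_n^2y)\to Z_*(y)
\]
uniformly for $y$ in bounded sets.
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:pformula}), $p$ is bounded above and below by positive constants as long as $\En$ is bounded. We use this throughout.

(i) Choose a smooth $\chi$ on $[0,1]$ that vanishes to infinite order at both ends and has $\chi(\theta_0)=1$ at some interior point. All curves below have the same sign as $\chi$ at every phase, so we may prescribe their type. Put
\begin{equation}
Z_\epsilon(\theta)=k_\epsilon\,\epsilon\,\chi(\theta)\,Z_*\big((\theta-\theta_0)/\epsilon^2\big),
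\label{eq:family}
\end{equation}
where $k_\epsilon\to1$ as $\epsilon\downarrow0$. Since $Z_*$ is bounded, $\int(Z_\epsilon')^2\to\En$, and we can choose $k_\epsilon$ to make the integral equal to $\En$.

In the variable $y=(\theta-\theta_0)/\epsilon^2$, the vector field that generates $\psi_s$ converges to $Z_*^2$, locally in $C^1$. Dominated convergence in Eq.~(\ref{eq:pformula}) and comparison with Eq.~(\ref{eq:pstar}) give $p_\epsilon\to p_*$ at each $y$. Fatou's lemma and Eq.~(\ref{eq:values}) then give $\liminf\Lambda_\epsilon\ge\Phi(\En)$. As $J\ge1$, Theorem~\ref{thm:upper} shows that $|\lambda_\epsilon|\to\Phi(\En)$.

For the other end of the interval, take a smooth, compactly supported $\varphi\ge0$ with $\int(\varphi')^2=\En$. Let $Z$ be the positive multiple of
\[
\delta\chi(\theta)+\delta^2\chi(\theta)\,\varphi\big((\theta-\theta_0)/\delta^4\big)
\]
that has $\int(Z')^2=\En$. The multiplier tends to $1$ as $\delta\downarrow0$. In $\Lambda=\int Z'Q'$, the first term contributes $O(\delta)$, because $\int(Q')^2\le\Lambda\max p$ is bounded. The derivative of the second term has $L^1$ norm $O(\delta^2)$, and on its support $Q'=(p-1)/Z=O(1/\delta)$. Hence $\Lambda=O(\delta)$ and $\lambda\to0$.

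Join a curve from each family by a line segment, and rescale along the segment to keep $\En$ fixed. By Eq.~(\ref{eq:pformula}), $\lambda=\int ZZ''p\big/\int p$ varies continuously, so every intermediate value occurs.

(ii) The strict inequality in Eq.~(\ref{eq:final}) compares continuous functions of $(A,X)$ and holds whenever $X>0$. Hence $X_n\to0$. Equations~(\ref{eq:rate}) and (\ref{eq:Qbound}) give $J_n\to1$ and $\max|Z_n|\to0$. By Eq.~(\ref{eq:perspike}), $M_n(A_n-G(M_n))\to\Phi(\En)$, while $A_n\to\En$. Strict convexity of $\Phi$ forces $M_n\to M=\cosh^2x$.

Work on the lobe containing $\theta_n$, with $\tau=0$ at $\theta_n$. The functions $w_n$ are bounded and their derivatives are bounded in $L^2(d\tau)$. Any subsequence thus has a further subsequence converging locally uniformly, say to $w=\log p$. By the definition of $X_n$,
\[
\int\Big(\dot w_n+\operatorname{sgn}(\tau)\max(\beta_n,0)\sqrt{1-p_n/M_n}\Big)^2d\tau\le X_n .
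\]
The limit therefore satisfies
\[
\dot w=-\operatorname{sgn}(\tau)\max(\beta,0)\sqrt{1-p/M},\qquad p(0)=M .
\]
The right side is locally Lipschitz in $w$ where $p<M$. So, in each direction from $\tau=0$, the solution rests at $M$ for some time, possibly zero or infinite, and then follows the corresponding half of $p_*$. Fatou's lemma gives $\int p\beta^2d\tau\le\Phi(\En)$, and by Eq.~(\ref{eq:values}) this leaves no room for a rest of positive length. Hence $p_n\to p_*$ locally uniformly in $\tau$. Integrating Eq.~(\ref{eq:Zdot}) gives the convergence of $Z_n/\epsilon_n$, and integrating $dy=(Z_n/\epsilon_n)^2d\tau$ transfers it to the variable $y$.
\end{proof}

Exponential growth and concentration under a Dirichlet constraint are familiar from Moser's inequality \cite{moser}. In the variable $\tau$, Eq.~(\ref{eq:pformula}) is an exponential integral of that kind.

\section{\label{sec:parameters}Constraint Parameters}

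We can now return to the problem posed in Ref.~\cite{AE}.

\begin{corollary}\label{cor:AE}
Let $f\equiv1$, $\sigma>0$, $a\ge0$ and $b>0$, and consider the PRCs satisfying (\ref{eq:constraint}) and (\ref{eq:assume}). If $c=0$, then
\[
\inf\lambda=-\Phi\big(\sigma^2/2b\big),
\]
and the infimum is not attained. If $c>0$, the infimum is at least this value and tends to it as $c\to0$. These statements remain true within Type~I and within Type~II.
\end{corollary}

\begin{proof}
The constraint gives $\En\le\sigma^2/2b$, so Theorem~\ref{thm:upper} supplies the strict bound. Take the curves (\ref{eq:family}) with $\En=\sigma^2/2b$. They have $\int\Delta^2\to0$. When $c=0$, they can therefore be made to satisfy (\ref{eq:constraint}) with factors $k_\epsilon\to1$, which is all that the proof of $|\lambda_\epsilon|\to\Phi(\En)$ required. When $c\to0$, we let $\epsilon$ tend to zero slowly enough that $c\int(\Delta'')^2\to0$ as well.
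\end{proof}

In particular, when $c=0$ every Type~II curve is outperformed by some Type~I curve, and conversely. The deformed sinusoid found in Ref.~\cite{AE} for $a=b=1$, $c=0$ is thus not a global minimizer. The gap can be large. At $x=3$ we have $\En\approx16$ and $\Phi(\En)\approx391$, while Eq.~(\ref{eq:lip}) limits a sinusoid to about $32$. The fractional power in the small-$\En$ expansion of $\Phi$ also shows that a regular series in $\sigma^2$ cannot produce the optimal value. Corollary~\ref{cor:AE} does not identify the optimum for a fixed $c>0$.

\section{\label{sec:isi}Interspike Intervals}

By Theorem~\ref{thm:sharp}, $\En$ puts no positive lower limit on the rate of synchronization. The spike train does. We now allow any drift $f$ permitted by (\ref{eq:assume}). Let $\ell\le1$ be the largest steady-state probability of a lobe.

We will use the sharp Sobolev inequality on an interval \cite{schmidt,talenti}. For an integer $j\ge1$ and a function $q\in H^1[0,R]$ that vanishes at both ends,
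\begin{equation}
\int_0^Rq^{2j}\le S_jR^{j+1}\Big(\int_0^R(q')^2\Big)^j,\qquad S_j=\frac{j^j(j+1)^{j-1}}{B(\frac1{2j},\frac12)^{2j}} .
\label{eq:sobolev}
\end{equation}
Here $B$ is the beta function and $S_j$ is the best constant. The case $S_1=1/\pi^2$ is Wirtinger's inequality.

\begin{theorem}\label{thm:lower}
Assume (\ref{eq:assume}). For every $\sigma>0$ and every integer $j\ge1$,
\begin{equation}
J^{j+1}\kappa_{j+1}<\frac{(2j)!}{j!}\,S_j\,\ell^{\,j+1}\Big(\frac{|\lambda|}{J}\Big)^j .
\label{eq:cumulants}
\end{equation}
In particular,
\begin{equation}
|\lambda|>\frac{\pi^2}{2\ell^2}\,J\,\CV^2\ge\frac{\pi^2}{2}\,J\,\CV^2 .
\label{eq:floor}
\end{equation}
None of the constants $S_j$ in (\ref{eq:cumulants}) can be lowered, even if $f\equiv1$ and $\ell$ is replaced by $1$. In addition,
\begin{equation}
\CV^2\le\frac{|\lambda|}{|\lambda|+J}.
\label{eq:nearpoisson}
\end{equation}
\end{theorem}

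The idea is to express the law of $T$ through the same function $Q$ that determines $\lambda$ in Eq.~(\ref{eq:fisher}). The first step is a form of the eigenvalue expansion for diffusion hitting times \cite{kent}, and the second is a case of the Kato-Seiler-Simon trace inequality \cite{simon}. We prove both directly.

\begin{proof}
\emph{The interval law.} For $z\ge0$ the series $u=\sum_nz^n\V^n1$ converges uniformly, since $0\le\V^n1\le J^{-n}/n!$. It solves $u=1+z\V u$. By Lemma~\ref{lem:exist}, $u$ is smooth, $Lu=zu$ and $u(0)=1$. Stopping the bounded martingale $e^{-zt}u(\theta_t)$ at $T$ gives
\[
\frac1{\E e^{-zT}}=u(1)=1+\sum_{n\ge1}z^n\int_{\theta_1<\dots<\theta_n}\prod_{i=1}^{n-1}\big(1-e^{-\varrho(\theta_i,\theta_{i+1})}\big)\prod_{i=1}^np(\theta_i)\,d\theta_i .
\]
Put $K=e^{-\varrho/2}$. For ordered points, $K(\theta_1,\theta_3)=K(\theta_1,\theta_2)K(\theta_2,\theta_3)$. Row reduction then shows that the first product above equals $\det[K(\theta_i,\theta_k)]_{i,k\le n}$. Thus $u(1)$ is the Fredholm series of the bounded kernel $K$ with respect to $p\,d\theta$. Decomposing permutations into cycles gives, for small $z$,
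\[
\log\E e^{-zT}=\sum_{n\ge1}\frac{(-z)^n}{n}I_n,\qquad
I_n=\int_{[0,1]^n}\prod_{i=1}^nK(\theta_i,\theta_{i+1})\,p(\theta_i)\,d\theta_i ,
\]
with $\theta_{n+1}=\theta_1$. Hence all moments of $T$ are finite and
\begin{equation}
\kappa_n=(n-1)!\,I_n .
\label{eq:trace}
\end{equation}

\emph{The estimate.} Let $n=j+1\ge2$. Apart from a null set, the integrand of $I_n$ vanishes unless all the points lie in one lobe. On a lobe, use the coordinate $d\xi=d\theta/(pZ^2)$, which ranges over $\mathbb R$. Then $p\,d\theta=Q^2d\xi$, and the lobe contributes
\begin{equation}
\int_{\mathbb{R}^n}\prod_{i=1}^ne^{-|\xi_i-\xi_{i+1}|/2}\,Q(\xi_i)^2\,d\xi_i .
\label{eq:lobe}
\end{equation}
Apply $\prod_iQ(\xi_i)^2\le n^{-1}\sum_iQ(\xi_i)^{2n}$. This is strict on a set of positive measure, since $Q$ is nonzero in the lobe and tends to zero at its ends. With one variable fixed, the integral of the exponentials over the others is, by Fourier transformation,
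\begin{equation}
\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(\frac14+\omega^2)^n}=\binom{2j}{j}.
\label{eq:binom}
\end{equation}

Now introduce the coordinate $\phi=\int_0^\theta p$, which runs from $0$ to $1/J$. Summing over lobes, and rewriting Eq.~(\ref{eq:fisher}), we have
\[
\kappa_{j+1}<\frac{(2j)!}{j!}\int_0^{1/J}Q^{2j}\,d\phi,\qquad
\Lambda=\int_0^{1/J}\Big(\frac{dQ}{d\phi}\Big)^2d\phi .
\]
In this coordinate each lobe has length at most $\ell/J$, and $Q$ vanishes at its ends. Let $\Lambda_i$ be the part of $\Lambda$ coming from the $i$th lobe. Equation~(\ref{eq:sobolev}) gives
\[
\int Q^{2j}d\phi\le S_j(\ell/J)^{j+1}\sum_i\Lambda_i^j\le S_j(\ell/J)^{j+1}\Lambda^j .
\]
This proves (\ref{eq:cumulants}), and the case $j=1$ is (\ref{eq:floor}).

\emph{Sharpness.} Take $f\equiv1$, fix $\Delta$, and let $\sigma\to0$. By Eq.~(\ref{eq:pformula}), $p\to1$ uniformly. So $J\to1$, and $\Lambda\le(1+o(1))\En$ by Eq.~(\ref{eq:lip}). In (\ref{eq:lobe}), use $\theta_1$ and the differences $\xi_i-\xi_1$ as variables. When these are fixed, each $\theta_i$ tends to $\theta_1$. Fatou's lemma and Eq.~(\ref{eq:binom}) give
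\[
\liminf_{\sigma\to0}\frac{J^{j+1}\kappa_{j+1}}{\Lambda^j}\ge\frac{(2j)!}{j!}\,\frac{\int\Delta^{2j}}{\big(\int(\Delta')^2\big)^j}.
\]
The last fraction has supremum $S_j$ over smooth $\Delta$ with compact support in $(0,1)$.

\emph{Irregular firing.} By the Cauchy-Schwarz inequality, $Q^2\le\Lambda\phi$. Between points $\phi_1<\phi_2$ we therefore have $\varrho=\int d\phi/Q^2\ge\Lambda^{-1}\log(\phi_2/\phi_1)$. Equation~(\ref{eq:trace}) gives
\[
\kappa_2\le2\int_0^{1/J}\!\!\int_0^{\phi_2}(\phi_1/\phi_2)^{1/\Lambda}\,d\phi_1\,d\phi_2=\frac{1}{J^2}\,\frac{\Lambda}{1+\Lambda},
\]
which is (\ref{eq:nearpoisson}).
\end{proof}

Suppose that $f\equiv1$ and $\Delta(\theta+\frac12)=-\Delta(\theta)$, as for the Type~II sinusoid. Then $p$ has period $1/2$ and $\ell\le1/2$. At every noise strength such a cell satisfies $|\lambda|>2\pi^2J\,\CV^2$, four times the general guarantee.

\section{\label{sec:poisson}Poisson Inputs}

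Synaptic input arrives in pulses, which need not be small. We therefore also consider the model of Refs.~\cite{nakao,hata}. The phase advances at unit speed, and at the times of a Poisson process of rate $\nu$ it jumps from $\theta$ to $g(\theta)$. The maps $g$ are independent and identically distributed, and independent of the pulse times. We assume that they are increasing $C^1$ diffeomorphisms of $\mathbb R$ with
\begin{equation}
g(\theta+1)=g(\theta)+1,\qquad g(0)=0,\qquad|\log g'|\le C
\label{eq:pulses}
\end{equation}
for some constant $C$, which may be arbitrarily large. Pulses thus preserve the order of phases and have no effect at the spike. The interspike intervals are again independent. They have exponential tails, because a unit of time without a pulse always produces a spike.

\begin{theorem}\label{thm:poisson}
For an oscillator driven by Poisson pulses satisfying (\ref{eq:pulses}),
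\[
-\lambda\ge2J\,\CV^2 .
\]
Moreover, for each $\epsilon>0$ there is $\delta>0$, independent of $\nu$, $C$ and the law of $g$, such that $\CV<\delta$ implies $-\lambda\ge(\pi^2/2-\epsilon)J\,\CV^2$.
\end{theorem}

The proof combines the entropy formula for $\lambda$ \cite{baxendale} with the duality between a monotone process and its inverse \cite{siegmund}. The stationary distribution function serves as a martingale coordinate, an idea used for symmetric random walks in Ref.~\cite{dknp}.

\begin{proof}
\emph{Entropy.} Let $\mu$ be $J$ times the expected occupation measure of one interspike interval, and let $F$ be its distribution function on $[0,1]$. Let $\mu_g$ be the image of $\mu$ under $g$, and put $h_g=F-F\circ g^{-1}$. For $\varphi\in C^1[0,1]$, Dynkin's formula gives
\[
J\big(\varphi(1)-\varphi(0)\big)=\int\big(\varphi'+\nu\E[\varphi\circ g-\varphi]\big)d\mu=\int\varphi'\,d\mu+\nu\int_0^1\varphi'\,\E h_g\,d\theta .
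\]
Hence $\mu$ has the density
\begin{equation}
P=J-\nu\,\E h_g .
\label{eq:flux}
\end{equation}
This equation shows in turn that $P$ is bounded, continuous and $C^1$. We have $P(0)=P(1)=J$ and $P'=\nu\E(P_g-P)$, where $P_g$ is the density of $\mu_g$. Intervals without a pulse show that $P\ge Je^{-\nu}>0$.

The renewal-reward theorem gives $\lambda=\nu\E\int P\log g'$. By a change of variables, the relative entropy $H_g=\int P_g\log(P_g/P)$ equals $-\int P\log g'-\int(P_g-P)\log P$. Since $\int P'\log P=0$, we obtain
\begin{equation}
-\lambda=\nu\,\E H_g .
\label{eq:entropy}
\end{equation}

\emph{Variance.} Let $Y_t$ start at $1$, move with velocity $-1$, and jump by the maps $g^{-1}$ at rate $\nu$. Let $T^*$ be the time at which it reaches $0$. If $\Psi_t$ is the random time-$t$ map of the original process, then reversing the order of the pulses shows that $Y_t$ has the law of $\Psi_t^{-1}(1)$. The event $\{T\le t\}$ is $\{\Psi_t(0)\ge1\}=\{\Psi_t^{-1}(1)\le0\}$, so $T^*$ has the law of $T$.

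By Eq.~(\ref{eq:flux}), $N_t=F(Y_t)-1+Jt$ is a martingale up to time $T^*$. Its jumps are $-h_g(Y_{t-})$, and its final value is $JT^*-1$. Therefore
\begin{equation}
\CV^2=\E\int_0^{T^*}U(Y_t)\,dt,\qquad U:=\nu\,\E h_g^2 .
\label{eq:qv}
\end{equation}
Pinsker's inequality gives $h_g^2\le H_g/2$. By Eq.~(\ref{eq:entropy}), $U\le|\lambda|/2$, and so $\CV^2\le|\lambda|/(2J)$. This is the first claim.

\emph{Regular firing.} We may assume $\lambda\ne0$. Use $u=F(\theta)$ as the coordinate, so that $\mu$ becomes Lebesgue measure, and put $v(u)=U/|\lambda|\in[0,\frac12]$. We need two further properties of $v$.

First, the squared quadratic Wasserstein distance between $\mu_g$ and $\mu$ is $\int h_g^2\,(du-dh_g)=\int h_g^2\,du$. For the uniform law on a circle of length $2$, this squared distance is at most $2/\pi^2$ times the relative entropy. That follows from the sharp logarithmic Sobolev inequality \cite{weissler} and the Otto-Villani theorem \cite{ottovillani}, and even reflection carries it to $[0,1]$. Hence $\int h_g^2\,du\le2H_g/\pi^2$, and
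\[
\int_0^1v\,du\le2/\pi^2 .
\]

Second, $v$ has a modulus of continuity that does not depend on the model. Let $I$ be an interval of length $\eta$ and put $m=\mu_g(I)-\eta$. For real $s$, the variational formula for entropy gives
\[
H_g\ge s\mu_g(I)-\log\big(1+\eta(e^s-1)\big)\ge sm-\eta s^2e^{|s|}.
\]
Given $k>0$, take $s=km$. If $\eta\le e^{-k}/(2k)$, we get $m^2\le2H_g/k$. Since $-m$ is the increment of $h_g$ across $I$, Minkowski's inequality shows that $\sqrt v$ changes by at most $\sqrt{2/k}$ across $I$.

Finally, Eq.~(\ref{eq:qv}) can be written as
\[
\frac{J\,\CV^2}{|\lambda|}=\E\int_0^{JT^*}v\big(1-s+N_{s/J}\big)\,ds .
\]
Doob's inequality gives $\E\sup_{t\le T^*}N_t^2\le4\,\CV^2$, and $JT^*-1=N_{T^*}$. The right side is therefore $\int_0^1v\,du+o(1)$ as $\CV\to0$, uniformly over all models. This proves the second claim.
\end{proof}

\section*{Discussion}

The two limits in Eq.~(\ref{eq:main}) assign different roles to the shape of the PRC. When the mean square slope is fixed, the sign of the curve has no bearing on the fastest possible synchronization. What matters is a steep rise of the right form, where the noise makes the phase density pile up on the steep part of the curve. The weak-noise formula misses this effect because it takes the density to be uniform. A penalty on curvature works against such steps, so the conclusion of Ref.~\cite{AE} depends on that penalty in an essential way. A balanced Type~II curve does have a definite advantage at the other end: its interior zero raises the guaranteed rate by a factor of four.

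The lower limit can be tested without measuring a PRC. If a cell is described by Eq.~(\ref{eq:sde}) and the shared input makes it fire at $20$~Hz with $\CV=0.5$, then small phase differences must decay with a time constant below $41$~ms. By Eq.~(\ref{eq:nearpoisson}), such a cell can approach the Poisson value $\CV=1$ only if its contraction per spike diverges. A measured violation would point to something the model leaves out, such as private noise, temporal correlations in the input, a second slow variable, or a response to input at the moment of the spike.

Our results concern one-dimensional models and the local rate of convergence. They do not exclude the formation of several clusters. We have also not determined the best constant for pulses at arbitrary $\CV$, or the exact minimum of $|\lambda|/J$ at each fixed $\CV$ under white noise. Equations~(\ref{eq:fisher}) and (\ref{eq:trace}) express both quantities in the second question through the single function $Q$, which may be a useful starting point.

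\appendix*
\section{Existence and smoothness}

We prove Lemma~\ref{lem:exist}. The flow $\psi_s$ fixes the zeros of $Z$, so it preserves $[0,1]$, and each orbit is monotone. Its derivative satisfies
\[
\log\psi_s'=2\int_0^s(ZZ')\circ\psi_r\,dr .
\]
Along an orbit, $(ZZ')^2dr=(Z')^2d\theta$. The Cauchy-Schwarz inequality therefore gives $|\log\psi_s'|\le2\sqrt{\En|s|}$. Differentiating the displayed formula repeatedly shows, by induction, that the $k$th derivative of $\psi_s$ is bounded by $C_ke^{C_k\sqrt{|s|}}$.

Choose $\gamma>0$ such that $f>\gamma$ on the zero set of $Z$. On the compact set $\{f\le\gamma\}$ the speed $Z^2$ is bounded below, so each orbit spends a uniformly bounded time there. Hence
\[
\int_0^sf\circ\psi_{\pm r}\,dr\ge\gamma s-C,\qquad s\ge0 .
\]
It follows that the operators
\[
R_\pm g=\int_0^\infty\exp\Big(-\int_0^sf\circ\psi_{\pm r}\,dr\Big)\sqrt{\psi'_{\pm s}}\;\,g\circ\psi_{\pm s}\;ds
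\]
are bounded on $C^k[0,1]$ for each $k$. They also preserve smooth periodic functions. For $g\in C^1$, the integrand $g_s$ solves $\partial_sg_s=\pm Z(Zg_s)'-fg_s$ with $g_0=g$. Integrating over $s$, we find
\[
fR_\pm g\mp Z\,(ZR_\pm g)'=g .
\]
The function $p=R_+1$ thus has all the properties in part~(i).

For part~(ii), let $g\in C^1$ and $q=R_-g$, so that $L\int_0^\theta q=g$. The function $V=(Zp)(Zq)$ satisfies
\[
V'=p\,(g-fq)+q\,(fp-1)=pg-q .
\]
On a lobe this reads $V'+V/(pZ^2)=pg$. Nonzero solutions of the homogeneous equation are unbounded at the left end of the lobe, whereas $V$ is bounded. Therefore
\[
V(\theta)=\int_0^\theta e^{-\varrho(\eta,\theta)}p(\eta)g(\eta)\,d\eta .
\]
This also holds at the zeros of $Z$, where both sides vanish. Consequently
\[
\int_0^\theta R_-g=\int_0^\theta pg-V(\theta)=\V g(\theta).
\]
The identity between the outer terms extends to continuous $g$ by uniform approximation. Both assertions of part~(ii) follow.

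\end{document}
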